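\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,float,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\rs}{\rho^\star}
\newcommand{\Tdrop}{\mathsf{T}_{\mathrm{drop}}}
\newcommand{\infnorm}[1]{\left\Vert #1\right\Vert_\infty}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{sp}}}

\title{Optimal Planning While Acting\\ for Multichain MDPs and Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
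We study how much planning is needed to act near-optimally forever in multichain average-reward Markov decision processes (MDPs) and in zero-sum stochastic games. The known guarantee for a policy computed from $n$ Bellman evaluations is of order $(\Tdrop+1)H/n$, where $H$ is a bias span and $\Tdrop$ counts opportunities for irreversible mistakes. We let the planner keep running while the agent acts, so that $n_t$ evaluations, or a lookahead of depth $n_t$, are available at time $t$. For every nondecreasing schedule we show that the minimax loss in gain is
\[
\Theta\Big(\min\Big\{1,\ \frac{H}{n_0}+\sum_{t\ge0}\frac{H}{n_t^2}\Big\}\Big).
\]
Thus a vanishing amount of computation per step removes the factor $\Tdrop$, and $\sqrt t$ is the critical growth rate. When the series diverges, no head start yields any nontrivial guarantee. The same law holds for stochastic games, with the series $\sum_t n_t^{-1-\alpha}$ when finite-horizon values converge at rate $n^{-\alpha}$. This gives a form of the Mertens--Neyman theorem with sublinear and optimal planning effort, whereas the classical strategy and rolling-horizon control both need superlinear horizons. The lower bound requires no span condition on the queries.
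\end{abstract}

\section{Introduction}

In a multichain MDP some actions permanently lower the best achievable long-run reward. Zurek and Chen \cite{ZC25} call the task of avoiding them the navigation subproblem. They show that $n$ Bellman evaluations reduce the fixed-point error to $O(H/n)$, just as when the optimal gain is constant. Their bound for the resulting policy is larger by a factor $\Tdrop+1$, where $\Tdrop$ is the largest expected number of gain-dropping actions. The factor has a simple source: each decision may give up an amount of gain too small for the planner to detect, and these amounts add up. In stochastic games navigation is harder still, since every stationary strategy can be far from optimal \cite{BF68}.

These guarantees treat planning as finished before the first action. But an agent that runs forever can also keep computing, and its late decisions can be better informed than its early ones. Mistakes then accumulate while their size shrinks. This raises the question of how fast planning must continue for the total damage to be small.

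We answer this question up to constant factors, for every schedule of computation and for both MDPs and games. Informally, the result of $n$ evaluations can be followed while losing gain at rate $H/n^2$ per step, and no method has a better rate.

\subsection{Problem setup}

A finite zero-sum stochastic game has states $\St$, actions $a$ for the agent and $b$ for an opponent, rewards $r(s,a,b)\in[0,1]$, and transition rows $P_{sab}$. An MDP is a game in which the opponent has one action, and then we omit $b$. The state and reward at time $t\ge0$ are $S_t$ and $R_t$. For a stationary policy $\pi$ in an MDP, $P_\pi$, $r_\pi$ and $\rho^\pi$ denote its transition matrix, reward vector and gain. Vector inequalities are elementwise, and $\spn{h}=\max_s h(s)-\min_s h(s)$.

\paragraph{Bellman operators.}
For $V\in\R^\St$ let $Q_V(s,a,b)=r(s,a,b)+P_{sab}V$, and let $\T(V)(s)$ be the value of the matrix game $Q_V(s,\cdot,\cdot)$. The operator $\T$ is nonexpansive in $\infnorm{\cdot}$. The $m$-step value is $V_m=\T^{(m)}(\zero)$, and the optimal gain is $\rs=\lim_m V_m/m$.

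\paragraph{Complexity parameters.}
Fix $H\ge1$ and $\alpha\in(0,1]$. The class $\G(H,\alpha)$ consists of all finite games, of any size, with
\begin{equation}\label{eq:class}
\infnorm{V_m-m\rs}\le Hm^{1-\alpha}\qquad\text{for all }m\ge1.
\end{equation}
Every finite game belongs to one of these classes \cite{BK76}. The class $\M(H)$ consists of the finite MDPs admitting a vector $h$ with $\spn h\le H$ such that
\begin{equation}\label{eq:bellman}
P_{sa}\rs\le\rs(s),\qquad r(s,a)+P_{sa}h\le\rs(s)+h(s)\qquad\text{for all }s,a,
\end{equation}
and in each state some action makes both inequalities tight. Equivalently, $h$ solves both the modified and the unmodified multichain Bellman equations \cite[Lemma D.1]{ZC25}. Every finite MDP has such an $h$ \cite[Proposition 9.1.1]{Put94}, and $\M(H)\subset\G(H,1)$ \cite[Lemma J.7]{ZC25}.

The gain-dropping time $\Tdrop$ of an MDP is the maximum, over policies and initial states, of the expected number of steps at which the first inequality in \eqref{eq:bellman} is strict. If $H^\star$ is the bias span of a Blackwell-optimal policy, the MDP also lies in $\G(H,1)$ whenever $H\ge H^\star+\Tdrop+H^\star\Tdrop$ \cite[Lemma J.8]{ZC25}.

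\paragraph{Planning while acting.}
A \emph{schedule} is a nondecreasing sequence of positive integers $(n_t)_{t\ge0}$. The agent knows the state and action sets, and observes states, actions and rewards as they occur. We consider two ways of accessing the model.
\begin{itemize}
\item \emph{Evaluations.} The agent submits a vector $V$ and receives the array $Q_V$. It performs $n_0$ evaluations before acting at time $0$, and $n_t-n_{t-1}$ further evaluations just before acting at time $t\ge1$.
\item \emph{Lookahead.} At time $t$ the agent is shown the rewards and transition rows of every state reachable from $S_t$ in fewer than $n_t$ steps.
\end{itemize}
Each submitted vector and each action distribution may be an arbitrary function of everything observed so far. The opponent knows the model and the agent's rule, and may use any history-dependent strategy. The \emph{loss} of the agent is the supremum, over initial states and opponents, of
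\[
\rs(S_0)-\E\Big[\liminf_{\tau\to\infty}\frac1\tau\sum_{t<\tau}R_t\Big].
\]
Our bounds are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda_\tau=\frac{H}{n_0^{\alpha}}+\sum_{t<\tau}\frac{H}{n_t^{1+\alpha}},\qquad \Lambda=\lim_{\tau\to\infty}\Lambda_\tau\in(0,\infty].
\end{equation}

\subsection{Prior work and its limitations}

We describe the two closest results here and defer other work to Appendix \ref{app:related}. The first concerns the approximately shifted Halpern iteration of Zurek and Chen \cite[Algorithm 1]{ZC25}. Started from $\zero$ with parameter $m$, it sets $z_0=V_m$ and
\[
z_{j+1}=\frac{2}{j+3}\,z_0+\frac{j+1}{j+3}\Big(\T(z_j)-\frac{V_m}{m}\Big),\qquad 0\le j<m,
\]
and returns a policy $\pi_m$ that is greedy for $z_m$. It uses $2m+1$ evaluations.

\begin{prop}[{\cite[Theorem 3.4 and Lemma H.3]{ZC25}}]\label{prop:ZC}
For an MDP in $\M(H)$ with corresponding vector $h$, and every $m\ge1$,
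\[
\infnorm{\T(z_m)-z_m-\rs}\le\frac{34H}{m},\qquad \infnorm{z_m-m\rs-h}\le H,
\]
where $h$ is shifted by a constant so that $\infnorm h\le H/2$. Moreover $\infnorm{\rs-\rho^{\pi_m}}\le(2\Tdrop+34)H/m$.
\end{prop}

The parameter $\Tdrop$ is unbounded on $\M(H)$, so the last inequality gives no guarantee in terms of $H$ alone. The factor is removed in \cite[Theorem 3.5]{ZC25} only after $m$ reaches order $H/\Delta$, where $\Delta$ is the smallest positive drop in gain.

\begin{prop}[\cite{MN81}]\label{prop:MN}
In every finite stochastic game and for every $\varepsilon>0$, an agent that knows the model has a strategy with loss at most $\varepsilon$.
\end{prop}

The strategy of Mertens and Neyman plays optimally in a discounted game whose effective horizon depends on the history. Any such strategy needs very long horizons. Consider the Big Match \cite{BF68}, where the agent chooses a row of
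\[
\begin{pmatrix}1^*&0^*\\0&1\end{pmatrix}
\]
and a star means that the reward is repeated forever. Here $V_m=m\rs$ for all $m$, with $\rs=1/2$ initially. Optimal play for horizon $m$, whether finite or discounted, selects the top row with probability $1/(m+1)$. Suppose the horizon used at time $t$ is at most $n_t$ and $\sum_t1/n_t=\infty$. Then an opponent who always selects the right column absorbs the agent at reward $0$ almost surely. Even $n_t=n_0+t$ is too slow.

\subsection{Our contributions}

Our main result combines Theorems \ref{thm:game} and \ref{thm:lower}.

\begin{thm}\label{thm:main}
Fix $H\ge1$, $\alpha\in(0,1]$ and a schedule. Give the agent evaluations, lookahead, or both. Let $\mathsf L$ be the infimum over agents of the worst-case loss on $\G(H,\alpha)$. Then
\[
\frac{1}{170}\min\{1,\Lambda\}\ \le\ \mathsf L\ \le\ \min\Big\{1,\frac{870}{\alpha}\Lambda\Big\},
\]
and $\mathsf L=1$ if $\Lambda=\infty$. The same holds for the MDPs in $\G(H,\alpha)$ and, when $\alpha=1$, for $\M(H)$.
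\end{thm}

Replacing $n_t$ by $n+n_t$ and using dominated convergence gives an integral test.

\begin{cor}\label{cor:test}
If $\sum_t n_t^{-1-\alpha}<\infty$, the minimax loss under the schedule $(n+n_t)$ tends to $0$ as the head start $n$ grows. Otherwise it equals $1$ for every $n$.
\end{cor}

For $\alpha=1$, growth of order $\sqrt t\log t$ therefore suffices, and growth of order $\sqrt{t\log t}$ does not. For any fixed $p>1/2$, the schedule $n_t=\lceil n(1+t/n)^p\rceil$ has minimax loss $\Theta(\min\{1,H/n\})$. This is the rate of Proposition \ref{prop:ZC} with the factor $\Tdrop$ removed.

Three further results concern MDPs. Theorem \ref{thm:mdp} attains the optimal bound at every finite time without knowing $H$. Proposition \ref{prop:rolling} shows that rolling-horizon control fails whenever $\sum_t1/n_t=\infty$. Corollary \ref{cor:disc} determines the cost of computing a discounted policy on $\M(H)$.

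\section{Sensitivity analysis over time}\label{sec:sens}

The sensitivity bound of \cite[Corollary 2.2]{ZC25} multiplies the largest one-step drop in gain by the number of drops. We instead bound the total drop during the first $t$ steps.

\begin{lem}\label{lem:shelf}
Consider an MDP in $\M(H)$ with corresponding vector $h$. Suppose a stationary policy $\pi$, a vector $z$ and numbers $m>0$, $B,\xi\ge0$ satisfy
\[
r_\pi+P_\pi z\ge z+\rs-\xi\one,\qquad \infnorm{z-m\rs-h}\le B.
\]
Then for all $t\ge0$,
\[
\rs-P_\pi^t\rs\le\frac{2B+t\xi}{m}\one,\qquad \sum_{j<t}P_\pi^j(\rs-r_\pi)\le(H+2B+t\xi)\one .
\]
\end{lem}

So the fixed-point error, divided by the scale $m$ of the iterate, bounds the rate at which gain is lost. For the policy of Proposition \ref{prop:ZC} we obtain
\begin{equation}\label{eq:shelf}
\rs-P_{\pi_m}^t\rs\le\Big(\frac{2H}{m}+\frac{34Ht}{m^2}\Big)\one,\qquad
\sum_{j<t}P_{\pi_m}^j(\rs-r_{\pi_m})\le\Big(3H+\frac{34Ht}{m}\Big)\one .
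\end{equation}
The bound for $m$ consecutive steps has the same order $H/m$ as the bound for a single step.

\section{Planning while acting in multichain MDPs}\label{sec:mdp}

\subsection{Replacing the policy in time}

By \eqref{eq:shelf}, the policy $\pi_m$ remains useful long after the $O(m)$ evaluations needed to compute its successor. This suggests the following method.

\begin{algorithm}[H]
\caption{Shifted Halpern Iteration in the Background}\label{alg:mdp}
\begin{algorithmic}[1]
\State \textbf{Planner:} compute $\pi_1,\pi_2,\pi_4,\pi_8,\dots$ in this order
\For{$t=0,1,\dots$} \Comment{actor}
\State Let $m_t$ be the largest power of two with $6m_t\le\min\{n_t,n_0+t\}$
\State Take action $\pi_{m_t}(S_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The policies up to $\pi_m$ cost at most $3(1+2+4+\dots+m)\le6m$ evaluations, so each is ready when needed.

\begin{thm}\label{thm:mdp}
There is an absolute constant $C$ with the following property. For every schedule with $n_0\ge6$, every MDP in $\M(H)$, every initial state and every $\tau\ge1$, Algorithm \ref{alg:mdp} satisfies
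\[
\rs(S_0)-\frac1\tau\,\E\sum_{t<\tau}R_t\ \le\ C\Big(\frac H{n_0}+\sum_{t<\tau}\frac{H}{n_t^2}+\frac H\tau\Big).
\]
\end{thm}

The algorithm uses neither $H$ nor future values of the schedule. It follows deterministic stationary policies and switches between them $O(1+\log\tau)$ times.

\subsection{Rolling-horizon control}

The usual way to exploit lookahead is to take, at each time $t$, the first action of an optimal $n_t$-step policy. This is the same as acting greedily for the latest iterate of ordinary value iteration.

\begin{prop}\label{prop:rolling}
Let $n_0\ge2$ and $\sum_t1/n_t=\infty$. There is a deterministic MDP in $\M(1)$ on which rolling-horizon control has loss at least $1/4$, however ties are broken.
\end{prop}

For example, under $n_t=n+t$ rolling-horizon control can lose $1/4$ for every head start $n$, while the minimax loss is $O(1/n)$.

\section{Planning while acting in stochastic games}\label{sec:game}

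\subsection{Putting a price on gain}

Lemma \ref{lem:shelf} uses the fact that no policy collects much more than the current gain for long. This fails in games. As the Big Match shows, an opponent can pay excess reward indefinitely while the agent's gain drains away. The agent must respond by valuing gain more highly, and it must do so without looking further ahead.

To this end we separate the price of gain from the depth of planning. Let $u_m=V_m/m$ and $L(k)=\lceil k^{1+\alpha}\rceil$. For $1\le k\le m$, the \emph{plan} $(m,k)$ lasts $k$ steps and is defined by
\[
W_0=L(k)\,u_m,\qquad W_j=\T(W_{j-1}).
\]
With $j$ steps remaining at state $s$, it plays an optimal mixed action of the matrix game $Q_{W_{j-1}}(s,\cdot,\cdot)$. Given $u_m$, the plan costs $k$ evaluations. Its actions can also be computed from lookahead of depth $k+m$. Rescaling a short-horizon value to stand in for a long-horizon one is the device of \cite[Lemma 4.3]{ZC25}.

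\begin{lem}\label{lem:plan}
Consider a game in $\G(H,\alpha)$ and write $L=L(k)$. Suppose plan $(m,k)$ starts at $s$, collects total reward $R$ and ends at $S'$. Against every opponent,
\begin{equation}\label{eq:plan}
\E\big[R-k\rs(s)+L\big(\rs(S')-\rs(s)\big)\big]\ \ge\ -2HLm^{-\alpha}-3HL^{1-\alpha}.
\end{equation}
In particular, plan $(m,m)$ satisfies $\E\rs(S')\ge\rs(s)-6Hm^{-\alpha}$.
\end{lem}

Plan $(m,m)$ thus loses gain at rate $O(Hm^{-1-\alpha})$ per step, but it promises nothing useful about rewards. For $1\ll k\ll m$ the error in \eqref{eq:plan} is $o(k)$, so any shortfall in reward is repaid in gain.

\subsection{Choosing the price}

We select among plans with a counter of accumulated excess reward, following Mertens and Neyman \cite{MN81}. Plans with lower prices are shorter. As a result, a whole geometric grid of prices costs only $O(m)$ evaluations, with no logarithmic overhead. This matters because a logarithmic overhead would change the integral test.

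\begin{algorithm}[H]
\caption{Priced Plans}\label{alg:game}
\begin{algorithmic}[1]
\Require Exponent $\alpha$, slack $\eta$, ratio $\kappa$, floor $M$
\State Let $\beta=\alpha/2$, $\K=\{\lceil(1+\eta/4)^i\rceil:i\ge0\}$ and $k(c)=\min\{k\in\K:k^{1+\alpha}\ge c^{1+\beta}\}$
\For{$m=1,2,4,\dots$} \Comment{planner, running in the background}
\State Compute $u_m$, plan $(m,m)$, and plans $(m,k)$ for all $k\in\K$ with $k\le\kappa m$
\EndFor
\State Set $c=M$ \Comment{actor}
\Loop
\State Let $t$ be the time, $s=S_t$, and $m=m_t$ the largest power of two with $6m\le n_t$
\State If $k(c)\le\kappa m$ set $\ell=k(c)$ (a \emph{short} block), otherwise set $\ell=m$ (a \emph{long} block)
\State Execute all $\ell$ steps of plan $(m,\ell)$, collecting total reward $R$
\State $c\gets\max\{M,\ c+R-\ell\,u_m(s)+5\eta\ell\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:game}
Suppose $n_0\ge6$ and $\Lambda<\infty$. There are $\eta,\kappa,M$, depending only on $H$, $\alpha$ and the schedule, for which Algorithm \ref{alg:game} has loss at most $870\Lambda/\alpha$ on every game in $\G(H,\alpha)$. The algorithm can be implemented with evaluations alone or with lookahead alone.
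\end{thm}

If $n_0<6$ then $\Lambda\ge1/6$, and the upper bound of Theorem \ref{thm:main} is trivial.

\section{Lower bounds}\label{sec:lower}

\subsection{A sequence of blind choices}

The hard instance presents the agent with a sequence of junctions. At a junction reached at time $t$, one action keeps the gain and the other lowers it by about $Hn_t^{-\alpha}$. The two branches pay identical rewards for more than $n_t$ steps, and the next junction arrives after $O(n_t)$ steps. This defeats lookahead. It does not by itself defeat evaluations, since one generic vector reveals all transitions of a deterministic MDP. We therefore route the branches through stochastic layers, built so that each evaluation uncovers at most one layer.

\begin{thm}\label{thm:lower}
Fix $H\ge1$, $\alpha\in(0,1]$, a schedule, and an agent with both evaluations and lookahead. For every $\tau\ge1$ there are a two-action MDP in $\G(H,\alpha)$ and an initial state such that the loss is at least
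\begin{equation}\label{eq:lower}
\rs(S_0)-\E\rs(S_\tau)\ \ge\ \tfrac1{170}\min\{1,\Lambda_\tau\}.
\end{equation}
If the agent has only lookahead, this MDP can be deterministic with $O(n_\tau(\tau+n_\tau))$ states. If $\Lambda=\infty$, there are also MDPs in $\G(H,\alpha)$ on which the loss is arbitrarily close to $1$. For $\alpha=1$ all of these MDPs lie in $\M(H)$.
\end{thm}

For $\alpha=1$, combining \eqref{eq:lower} with \eqref{eq:bellman} shows that the average regret over $2\tau$ steps is at least $\min\{1,\Lambda_\tau\}/340-H/(2\tau)$. Since $\Lambda_{2\tau}\le2\Lambda_\tau$, Theorem \ref{thm:mdp} is optimal at finite times too, up to constants and an additive $O(H/\tau)$.

\subsection{Discounted policies}

Let $V_\gamma^\pi$ and $V^\star_\gamma$ denote discounted values. On $\M(H)$, the vector $(1-\gamma)V_\gamma^\star$ can be estimated within $\varepsilon$ from $O(H/\varepsilon)$ evaluations, however close $\gamma$ is to $1$ \cite[Lemma 4.3]{ZC25}. Constant schedules show that a policy costs more.

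\begin{cor}\label{cor:disc}
Let $8H(1-\gamma)\le\varepsilon\le10^{-3}$. The number of evaluations that a deterministic algorithm needs in order to return, for every MDP in $\M(H)$, a possibly randomized policy with $(1-\gamma)\Vert V^\star_\gamma-V^\pi_\gamma\Vert_\infty\le\varepsilon$ is
\[
\Theta\bigg(\sqrt{\frac{H}{(1-\gamma)\varepsilon}}\bigg).
\]
\end{cor}

\section{Conclusion and limitations}

We determined how the loss in long-run reward depends on the schedule of planning. Once planning continues fast enough, the cost of navigation is governed by the accuracy of finite-horizon values alone, and an opponent does not change the threshold.

The results assume exact evaluations. The lower bound for evaluations uses very large state spaces and does not cover queries drawn with private randomness, so bounds that depend on $|\St|$ or use such randomness could be smaller. Algorithm \ref{alg:game} needs $H$, $\alpha$ and the schedule, and we give no rate at which its average reward approaches the guarantee. Finally, the two sides of Theorem \ref{thm:main} differ by a factor of order $1/\alpha$.

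\begin{thebibliography}{99}\small
\bibitem{AS92} J.~M. Alden and R.~L. Smith. Rolling horizon procedures in nonhomogeneous Markov decision processes. \emph{Operations Research}, 40, 1992.
\bibitem{BBS95} A.~G. Barto, S.~J. Bradtke and S.~P. Singh. Learning to act using real-time dynamic programming. \emph{Artificial Intelligence}, 72, 1995.
\bibitem{BK76} T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games; The asymptotic solution of a recursion equation occurring in stochastic games. \emph{Mathematics of Operations Research}, 1, 1976.
\bibitem{BF68} D.~Blackwell and T.~S. Ferguson. The Big Match. \emph{Annals of Mathematical Statistics}, 39, 1968.
\bibitem{CM03} H.~S. Chang and S.~I. Marcus. Two-person zero-sum Markov games: receding horizon approach. \emph{IEEE Transactions on Automatic Control}, 48, 2003.
\bibitem{GG23} V.~Goyal and J.~Grand-Cl\'ement. A first-order approach to accelerated value iteration. \emph{Operations Research}, 71, 2023.
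\bibitem{HIN25} K.~A. Hansen, R.~Ibsen-Jensen and A.~Neyman. Stochastic games with limited public memory. Preprint, 2025.
\bibitem{HL90} O.~Hern\'andez-Lerma and J.~B. Lasserre. Error bounds for rolling horizon policies in discrete-time Markov control processes. \emph{IEEE Transactions on Automatic Control}, 35, 1990.
\bibitem{LR25} J.~Lee and E.~K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.
\bibitem{MN81} J.-F. Mertens and A.~Neyman. Stochastic games. \emph{International Journal of Game Theory}, 10, 1981.
\bibitem{MG16} M.~A. M\"uller and L.~Gr\"une. Economic model predictive control without terminal constraints for optimal periodic behavior. \emph{Automatica}, 70, 2016.
\bibitem{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pla26} C.~Pla, H.~Richard, M.~Abeille and V.~Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026.
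\bibitem{Put94} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{Ren11} J.~Renault. Uniform value in dynamic programming. \emph{Journal of the European Mathematical Society}, 13, 2011.
\bibitem{WA26} Y.~Wang and G.~Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
\bibitem{YH26} H.~Yu and I.~Heidt. Average-reward reinforcement learning for multichain MDPs: a hierarchical decomposition approach. arXiv:2610.10326, 2026.
\bibitem{ZC24} M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.
\bibitem{ZC25} M.~Zurek and Y.~Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.
\end{thebibliography}

\appendix

\section{Guide to appendices}

Appendix \ref{app:related} covers further related work and the origin of our techniques. Appendix \ref{app:mdp} proves the results of Sections \ref{sec:sens} and \ref{sec:mdp}, Appendix \ref{app:game} those of Section \ref{sec:game}, and Appendix \ref{app:lower} those of Section \ref{sec:lower}. Proposition \ref{prop:ZC} is needed only for \eqref{eq:shelf}, Theorem \ref{thm:mdp} and Corollary \ref{cor:disc}. Proposition \ref{prop:MN} is not used.

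\section{Related work}\label{app:related}

\paragraph{Multichain planning and learning.}
Nonasymptotic guarantees that precede \cite{ZC25} depend on the transient time \cite{ZC24} or on the smallest drop in gain \cite{LR25}. Wang and Atia \cite{WA26} extend shifted Halpern iteration to robust MDPs. Under a solvability condition, their greedy policy is optimal after an instance-dependent number of iterations. Yu and Heidt \cite{YH26} study multichain learning through a hierarchical decomposition. Our criterion differs from the quality of a final policy, because it charges the agent for gain lost while computation is under way.

\paragraph{Interleaving planning and acting.}
Running dynamic programming alongside control is the idea behind real-time dynamic programming \cite{BBS95}. Classical error bounds for rolling horizons rely on discounting or ergodicity \cite{HL90,AS92,CM03}. M\"uller and Gr\"une \cite{MG16} show that replanning at every step can fail when optimal behavior is periodic, and that executing several steps of each plan helps. Proposition \ref{prop:rolling} uses a similar end-of-horizon effect to cause irreversible loss. In some recent work, lookahead means observing future random transitions \cite{Pla26}. Our agent sees only part of the model.

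\paragraph{Uniform values.}
The counter, the potential function and the submartingale argument in Appendix \ref{app:game} are due to Mertens and Neyman \cite{MN81}, who also allow blocks of stages. Hansen, Ibsen-Jensen and Neyman \cite{HIN25} use a geometric grid of counter values to save memory. Concatenating long finite-horizon plans is standard in one-player problems; see \cite{Ren11}. What we add is a price that exceeds the planning depth, together with a relation between price and block length that meets the optimal budget.

\paragraph{Lower bounds.}
The lower bounds of \cite{GG23,LR25} concern value error or fixed-point error, and assume that each query lies in a span generated by earlier iterates and their images. We use the resisting-oracle method \cite{NY83}. The usual choice of an orthogonal direction is replaced by a pairing of probability distributions, which keeps the transition rows nonnegative.

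\section{Proofs for MDPs}\label{app:mdp}

\begin{proof}[Proof of Lemma \ref{lem:shelf}]
Write $z=m\rs+h+e$ with $\infnorm e\le B$. By \eqref{eq:bellman}, $r_\pi+P_\pi h\le\rs+h$. Subtracting this from the hypothesis gives $P_\pi(z-h)\ge z-h-\xi\one$. Iterating,
\[
P_\pi^t(m\rs+e)\ge m\rs+e-t\xi\one,
\]
which yields the first claim. For the second, apply $P_\pi^j$ to $\rs-r_\pi\le P_\pi z-z+\xi\one$ and sum over $j<t$. The right side becomes
\[
m(P_\pi^t\rs-\rs)+(P_\pi^th-h)+(P_\pi^te-e)+t\xi\one .
\]
Its first three terms are at most $\zero$, $H\one$ and $2B\one$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mdp}]
The sequence $(m_t)$ is deterministic and nondecreasing. Split $\{0,\dots,\tau-1\}$ into the $J$ maximal intervals on which it is constant. We apply \eqref{eq:shelf} on each interval, conditionally on its first state. The distinct values of $m_t$ are powers of two that are at least $m_0$, so for every $t\le\tau$,
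\[
\rs(S_0)-\E\rs(S_t)\le\frac{4H}{m_0}+\sum_{j<\tau}\frac{34H}{m_j^2}.
\]
Likewise,
\[
\E\sum_{t<\tau}\big(\rs(S_t)-R_t\big)\le3HJ+\frac{34H\tau}{m_0}.
\]
Since $m_j>\min\{n_j,n_0+j\}/12$, we have $1/m_0\le12/n_0$ and
\[
\sum_{j<\tau}m_j^{-2}\le144\Big(\sum_{j<\tau}n_j^{-2}+\frac2{n_0}\Big).
\]
Since $m_{\tau-1}\le(n_0+\tau)/6$, we also have $J\le2+\log_2(1+\tau/n_0)\le2+2\tau/n_0$. Average the first display over $t<\tau$ and add the second divided by $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rolling}]
Let $g_0=3/4$ and $g_{t+1}=g_t-1/(4n_t)$. Let $K$ be the first index with $g_K\le1/2$, so that $g_K\ge3/8$. The MDP has states $s_0,\dots,s_K$. For $t<K$, the action \emph{continue} at $s_t$ pays $g_t$ and moves to $s_{t+1}$. For $t\le K$, the action \emph{exit} at $s_t$ enters a separate finite path without further choices, ending in a self-loop. Number the rewards along this route from $1$, starting with the exit action itself. They all equal $g_t$, with two exceptions when $t\ge1$: reward number $n_{t-1}-1$ is $g_t+1/4$, and reward number $n_{t-1}$ is $g_t-1/4$.

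The optimal gain is $g_t$ at $s_t$ and along its exit path. Set $h=-1/4$ at each state lying between two exceptional rewards, and $h=0$ elsewhere. Then \eqref{eq:bellman} holds, with both inequalities tight for every action other than \emph{continue}. So the MDP is in $\M(1)$.

Suppose the agent is at $s_t$ at time $t<K$. Over $n_t$ steps, exiting pays exactly $n_tg_t$, because the exceptional rewards cancel. Continuing once and then exiting pays
\[
g_t+(n_t-1)g_{t+1}+\frac14=n_tg_t+\frac1{4n_t}.
\]
Hence the agent continues. Starting at $s_0$ it reaches $s_K$, and its loss is $g_0-g_K\ge1/4$.
\end{proof}

\section{Proofs for stochastic games}\label{app:game}

\begin{proof}[Proof of Lemma \ref{lem:plan}]
With $j$ steps remaining, the plan guarantees $\E[R_t+W_{j-1}(S_{t+1})\mid\text{past}]\ge W_j(S_t)$. Summing over the $k$ steps gives
\[
\E[R+Lu_m(S')]\ge W_k(s).
\]
By \eqref{eq:class}, $\infnorm{u_m-\rs}\le Hm^{-\alpha}$. By nonexpansiveness and \eqref{eq:class},
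\[
\infnorm{W_k-V_{L+k}}\le\infnorm{Lu_m-V_L}\le HLm^{-\alpha}+HL^{1-\alpha}.
\]
Since $k\le L$, we have $V_{L+k}\ge(L+k)\rs-2HL^{1-\alpha}\one$. Finally $Lu_m(S')\le L\rs(S')+HLm^{-\alpha}$. Together these inequalities give \eqref{eq:plan}.

For $k=m$, divide \eqref{eq:plan} by $L\ge m^{1+\alpha}$ and use $R-k\rs(s)\le m$. The expected drop in gain is at most $m^{-\alpha}+2Hm^{-\alpha}+3HL^{-\alpha}\le6Hm^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}]
\emph{Step 1: parameters.}
Throughout, $m$ ranges over powers of two. Since $\Lambda<\infty$, we have $m_t\to\infty$. Let
\[
N_m=\big\lceil\,|\{t:m_t=m\}|/m\,\big\rceil .
\]
A long block that uses $u_m$ starts at a time with $m_t=m$ and lasts $m$ steps. So every trajectory contains at most $N_m$ such blocks. Using $m_t>n_t/12$ and $1-2^{-\alpha}\ge\alpha/2$,
\begin{equation}\label{eq:count}
\sum_mN_mm^{-\alpha}\le\sum_{m\ge m_0}m^{-\alpha}+\sum_tm_t^{-1-\alpha}\le\frac{24}{\alpha}n_0^{-\alpha}+144\sum_tn_t^{-1-\alpha}\le\frac{144\Lambda}{\alpha H}.
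\end{equation}

Set $\eta=\min\{1/5,\Lambda\}$, and choose $\kappa\in(0,\eta/10]$ with $8H\kappa^\alpha\le\eta$. Define $G(c)=c^{-\beta}/\beta=\int_c^\infty x^{-1-\beta}dx$. Choose $M\ge1$ so large that
\begin{align}
&12H\,k(c)^{-\alpha^2}\le\eta&&\text{for all }c\ge M,\label{eq:M1}\\
&\big|L(k(c))\,x^{-1-\beta}-1\big|\le\eta&&\text{for all }c\ge M\text{ and }|x-c|\le2k(c)/\kappa,\label{eq:M2}\\
&G(M)+4\sum_mN_m\min\Big\{\frac mM,\frac{1}{\kappa^2m^\alpha}\Big\}\le\eta.\label{eq:M3}
\end{align}
Condition \eqref{eq:M1} holds for large $M$ because $k(c)\to\infty$. For \eqref{eq:M2}, the ratio $L(k(c))/c^{1+\beta}$ is at least $1$ and has limit superior at most $(1+\eta/4)^2<1+\eta$. Moreover $k(c)=o(c)$ because $\beta<\alpha$, so $x/c\to1$ uniformly on the stated range. Condition \eqref{eq:M3} holds for large $M$ by \eqref{eq:count} and dominated convergence.

\emph{Step 2: feasibility.}
Since $\lceil y\rceil\le2y$ for $y\ge1$, the elements of $\K$ that are at most $\kappa m$ sum to at most $2\kappa m(1+4/\eta)\le m$. Round $m$ of the planner therefore costs at most $3m$ evaluations, and all rounds up to $m$ cost at most $6m$. So round $m_t$ is complete at time $t$. Alternatively, every quantity that the actor uses in a block can be computed from lookahead of depth $2m\le n_t$.

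\emph{Step 3: drift of a potential.}
Fix a game, an initial state and an opponent. Consider a block of length $\ell$ that starts with state $s$ and counter $c$, and ends with $S'$ and $c'$. Write $k=k(c)$ and $L=L(k)$. For both kinds of block,
\begin{equation}\label{eq:len}
\ell\le k/\kappa,\qquad |c'-c|\le2\ell,
\end{equation}
where the second bound uses $0\le R\le\ell$, $0\le u_m\le1$ and $5\eta\le1$. Thus \eqref{eq:M2} applies between $c$ and $c'$, and
\begin{equation}\label{eq:G}
G(c)-G(c')=\int_c^{c'}x^{-1-\beta}dx\ \ge\ \frac{c'-c-2\eta\ell}{L}.
\end{equation}
Let $Y=\rs(s)-G(c)$ and $Y'=\rs(S')-G(c')$. In this step, expectations are conditional on the history at the start of the block.

Suppose the block is short, so $\ell=k\le\kappa m$. Using $L\le2k^{1+\alpha}$, the choice of $\kappa$ and \eqref{eq:M1}, the error in \eqref{eq:plan} is at most
\[
4Hk(k/m)^\alpha+6Hk^{1-\alpha^2}\le\eta\ell .
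\]
Also $m\ge1/\kappa$, so $u_m(s)\le\rs(s)+H\kappa^\alpha\le\rs(s)+\eta$. Hence $c'-c\ge R-\ell\rs(s)+4\eta\ell$. Combining \eqref{eq:G} with \eqref{eq:plan},
\begin{equation}\label{eq:short}
\E[Y'-Y]\ \ge\ \frac1L\,\E\big[L(\rs(S')-\rs(s))+R-\ell\rs(s)+2\eta\ell\big]\ \ge\ \frac{\eta\ell}{L}.
\end{equation}

Suppose the block is long, so $\ell=m$ and $k>\kappa m$. Then $L\ge c^{1+\beta}\ge M$ and $L\ge\kappa^2m^{1+\alpha}$. By \eqref{eq:len} and \eqref{eq:G}, $G(c)-G(c')\ge-4m/L$. The last claim of Lemma \ref{lem:plan} now gives
\begin{equation}\label{eq:long}
\E[Y'-Y]\ge-e(m),\qquad e(m):=6Hm^{-\alpha}+4\min\Big\{\frac mM,\frac1{\kappa^2m^\alpha}\Big\}.
\end{equation}

\emph{Step 4: the gain is nearly preserved.}
Index the blocks by $i\ge0$. Let block $i$ have starting time $t_i$, length $\ell_i$, starting counter $c_i$ and starting potential $Y_i$. Let $D_i$ be the sum of $e(m)$ over the long blocks before block $i$. The sequence $D_i$ is nondecreasing and is bounded on every trajectory by $\sum_mN_me(m)<\infty$. By \eqref{eq:short} and \eqref{eq:long}, $Y_i+D_i$ is a bounded submartingale. So $Y_i$ converges almost surely to some $Y_\infty$. By \eqref{eq:count} and \eqref{eq:M3},
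\begin{equation}\label{eq:Yinf}
\E Y_\infty\ \ge\ \rs(S_0)-G(M)-\sum_mN_me(m)\ \ge\ \rs(S_0)-\frac{864\Lambda}{\alpha}-\eta .
\end{equation}
The total expected drift of a bounded submartingale is finite. Hence \eqref{eq:short} also gives
\begin{equation}\label{eq:finite}
\sum_{i\text{ short}}\frac{\ell_i}{L(k(c_i))}<\infty\qquad\text{almost surely}.
\end{equation}

\emph{Step 5: the gain is collected.}
Say that block $i$ hits the floor if the second argument of the maximum in the counter update is below $M$. Then $c_i-\ell_i<M$, so $c_i-k(c_i)/\kappa<M$ by \eqref{eq:len}. As $k(c)=o(c)$, this bounds $c_i$ and $k(c_i)$ by deterministic constants. Since $m_t\to\infty$, all but finitely many such blocks are short, and each short one contributes at least a fixed positive amount to \eqref{eq:finite}. Almost surely, therefore, only finitely many blocks hit the floor.

Sum the counter updates after the last such block and use $c_I\ge0$. Almost surely, as $I\to\infty$,
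\[
\sum_{t<t_I}R_t\ \ge\ \sum_{i<I}\ell_i\big(u_{m_{t_i}}(S_{t_i})-5\eta\big)-O(1),
\]
where the $O(1)$ term may depend on the trajectory. We have $u_m\to\rs$ uniformly and $\rs(S_{t_i})\ge Y_i\to Y_\infty$. Hence
\[
\liminf_{I\to\infty}\frac1{t_I}\sum_{t<t_I}R_t\ \ge\ Y_\infty-5\eta .
\]
By \eqref{eq:len}, $c_i\le M+2t_i$ and $\ell_i\le k(M+2t_i)/\kappa=o(t_i)$. So the same lower limit holds along all times. Taking expectations and using \eqref{eq:Yinf}, the loss is at most $864\Lambda/\alpha+6\eta\le870\Lambda/\alpha$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: layout.}
Fix $\bar\delta\in\{1/2,1/4,1/8,\dots\}$. Define
\[
t_0=0,\qquad w_k=2n_{t_k}+1,\qquad t_{k+1}=t_k+2w_k,
\]
and let $K$ be the first index with $t_K\ge\tau$. For $k<K$, let $\delta_k$ be the largest integer power of two not exceeding $\min\{\bar\delta,Hw_k^{-\alpha}\}$. These numbers are nonincreasing, so each is a multiple of $\delta_{K-1}$. Let $\Gamma$ be the set of multiples of $\delta_{K-1}$ in $[0,1-\bar\delta]$.

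Each state has a depth, and each transition from a nonabsorbing state increases the depth by one. For $k\le K$ and $g\in\Gamma$ there is a junction $J(k,g)$ at depth $t_k$. The initial state is $J(0,1-\bar\delta)$, and $J(K,g)$ is absorbing with reward $g$. The two actions differ only at junctions with $k<K$.

Each $J(k,g)$ with $k<K$ starts a separate \emph{gadget of level $k$}. Write $n=n_{t_k}$, $w=w_k$ and $d=\min\{\delta_k,g\}$, and measure positions from the junction, which has position $0$.
\begin{itemize}
\item The two actions enter two disjoint deterministic \emph{lanes}, occupying positions $1,\dots,n$.
\item Positions $n+1,\dots,2n$ hold sets of states $Z_n,\dots,Z_1$, in this order, called \emph{layers}.
\item Position $w$ holds two states $z^+$ and $z^-$. They start two disjoint deterministic paths occupying positions $w,\dots,2w-1$. These lead to $J(k+1,g)$ and $J(k+1,g-d)$ respectively.
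\item The reward is $g+d$ on the path that starts at $z^+$, and $g-d$ everywhere else in the gadget.
\end{itemize}
Let $\mu_0^\pm$ be the point masses at $z^\pm$. Each layer $Z_j$ carries two distributions $\mu_j^+$ and $\mu_j^-$ with disjoint supports. A state of $Z_j$ has transition row $\mu_{j-1}^-$ if it lies in the support of $\mu_j^-$, and $\mu_{j-1}^+$ otherwise. The last state of one lane has row $\mu_n^+$, and the last state of the other has row $\mu_n^-$. We call this assignment the \emph{switch}. The layer sizes, the distributions and the switches are chosen in Step 3.

\emph{Step 2: every such MDP lies in the class.}
Each non-junction state of a gadget is either \emph{good}, meaning that it lies on or surely reaches the path from $z^+$, or \emph{bad}, meaning the same for $z^-$. Call an action at a junction good or bad according to the lane it enters. Put $\rho=g$ at the junction and at good states, and $\rho=g-d$ at bad states. Put $h=d\min\{i,2w-i\}$ at good states in position $i$, and $h=0$ elsewhere. At $J(K,g)$ put $\rho=g$ and $h=0$. Every possible transition satisfies
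\[
\rho(S_{t+1})\le\rho(S_t),\qquad R_t+h(S_{t+1})\le\rho(S_t)+h(S_t),
\]
and both are equalities unless a bad action is taken. Summing along trajectories shows that $\rho=\rs$, and that $\infnorm{V_m-m\rs}$ is at most the largest change of $|h(S_m)-h(S_0)|$ over all possible $m$-step trajectories.

That change is at most $\max_k\delta_k\min\{m,w_k\}$. Indeed, within a gadget of level $k$, the function $h$ lies in $[0,\delta_kw_k]$ and moves by at most $\delta_k$ per step. If the trajectory meets a junction, each endpoint is within $m$ steps of a junction bounding its gadget, so both endpoint values lie in $[0,\max_k\delta_k\min\{m,w_k\}]$. Now
\[
\delta_k\min\{m,w_k\}\le Hw_k^{-\alpha}\cdot m^{1-\alpha}w_k^\alpha=Hm^{1-\alpha}.
\]
So the MDP is in $\G(H,\alpha)$. For $\alpha=1$ we have $\spn h\le\max_k\delta_kw_k\le H$, so it is in $\M(H)$.

\emph{Step 3: hiding the switches.}
We use the following \emph{halving} operation. Take a vector $V$ and a family of $2p$ distributions with pairwise disjoint supports. Order the family by the mean of $V$, and let $v$ be the $p$-th mean. For each $i\le p$, some mixture of members $i$ and $p+i$ has mean exactly $v$. Replace the family by these $p$ mixtures. They have disjoint supports and a common mean for $V$. Any mean that was common to the old family, for another vector, is unchanged.

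Let $N_k$ be the number of sequences $(s_0,a_0,\dots,s_{t_k})$ with $s_i$ at depth $i$. It depends on layer sizes only at levels below $k$, and it bounds the number of histories at each time $t\le t_k$. Recursively in $k$, give each layer of level $k$ exactly $2^{N_kn_{t_k}+1}$ states. This fixes the state space and the rewards. Attach to each layer $Z_j$ a family $\F_j$, initially consisting of all point masses on $Z_j$.

We now follow the agent in chronological order, along all histories of positive probability at once. We fix the remaining data as we go, so that every answer given remains correct for the final MDP. The gadgets of level $k$ will be completely fixed when the action at time $t_k$ is taken.

\emph{Evaluations.} Evaluation number $j$ occurs at the first time $t$ with $n_t\ge j$. Each history at that time determines one submitted vector. Consider a gadget of level $k$, with $n=n_{t_k}$. If $j>n$, then $t>t_k$ and the gadget is already fixed.

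If $j\le n$, then $t\le t_k$, so at most $N_k$ vectors are submitted. Halve each of $\F_j,\dots,\F_n$ once for each of these vectors. A family is halved at most $N_kn$ times in total, so it retains at least two members. Let $\mu_j^+$ and $\mu_j^-$ be two distinct members of $\F_j$. The rows of $Z_1,\dots,Z_j$ are now fixed. The rows still open are those of $Z_{j+1},\dots,Z_n$ and of the two lane ends. Each of them will equal $\mu_i^+$ or $\mu_i^-$ for a known $i\ge j$, and so will be a mixture of current members of $\F_i$. Its product with each submitted vector is therefore the common mean under $\F_i$. Hence the answers are determined, regardless of all later choices.

\emph{Lookahead.} Suppose $t_{k-1}<t\le t_k$ with $k<K$, or $t=k=0$. The agent sees only rows at depths below $t+n_t\le t_k+n_{t_k}$. These belong to earlier levels, or precede the lane ends of level $k$. All of them are already fixed.

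\emph{Switches.} After the evaluations of time $t_k$, all layers of level $k$ are fixed. The probability of each history, and the agent's action distribution after it, are determined and do not depend on the switches of level $k$. At each junction $J(k,g)$, some action has conditional probability at least $1/2$ given that the junction is reached. Set the switch so that this action is bad, choosing arbitrarily at junctions of probability zero. This completes level $k$.

If the agent has only lookahead, no halving is needed, and each layer can have two states carrying point masses. The MDP is then deterministic. For $\bar\delta=1/2$ we have $|\Gamma|\le1/\delta_{K-1}\le6n_\tau$ and $t_K\le\tau+6n_\tau$, so it has $O(n_\tau(\tau+n_\tau))$ states.

\emph{Step 4: the loss.}
Let $J(k,g_k)$ be the junction visited at time $t_k$. By the choice of switches, and since $\min\{\delta_k,g\}\ge\delta_kg$,
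\[
\E g_{k+1}\le\E\big[g_k-\tfrac12\min\{\delta_k,g_k\}\big]\le(1-\delta_k/2)\,\E g_k .
\]
The long-run average reward equals $g_K$. Also $\rs(S_\tau)=g_K$, because $t_{K-1}<\tau\le t_K$. So the loss is at least
\begin{equation}\label{eq:prod}
\rs(S_0)-\E\rs(S_\tau)\ \ge\ (1-\bar\delta)\Big(1-\exp\Big(-\frac12\sum_{k<K}\delta_k\Big)\Big).
\end{equation}
Since $w_k\le3n_{t_k}$ and the schedule is nondecreasing,
\[
n_0^{-\alpha}\le3w_0^{-\alpha},\qquad\sum_{t_k\le t<t_{k+1}}n_t^{-1-\alpha}\le6n_{t_k}^{-\alpha}\le18w_k^{-\alpha}.
\]
Hence $\Lambda_\tau\le21\sum_{k<K}Hw_k^{-\alpha}$. Take $\bar\delta=1/2$. Then $\sum_{k<K}\delta_k\ge x:=\min\{1,\Lambda_\tau\}/42$, and the right side of \eqref{eq:prod} is at least $\frac x4(1-\frac x4)\ge\min\{1,\Lambda_\tau\}/170$.

If $\Lambda=\infty$, then for every fixed $\bar\delta$ the sum $\sum_{k<K}\delta_k$ tends to infinity with $\tau$. The right side of \eqref{eq:prod} then tends to $1-\bar\delta$, and $\bar\delta$ can be arbitrarily small.
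\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:disc}]
Write $N=1/(1-\gamma)$, so that $H/N\le\varepsilon/8$ and $N\ge8$. Summing \eqref{eq:bellman} with weights $\gamma^t$ shows that every agent satisfies
\begin{equation}\label{eq:tel}
\E\sum_t\gamma^tR_t\le\sum_t\gamma^t\,\E\rs(S_t)+H,
\end{equation}
and that $\E\rs(S_t)$ is nonincreasing. The same summation for a policy that makes \eqref{eq:bellman} tight gives value at least $N\rs-H\one$. Thus $\Vert V_\gamma^\star-N\rs\Vert_\infty\le H$.

\emph{Upper bound.} By \eqref{eq:shelf}, the policy $\pi=\pi_m$ satisfies
\[
t\rs-\sum_{j<t}P_\pi^jr_\pi\le\Big(3H+\frac{36Ht}{m}+\frac{17Ht^2}{m^2}\Big)\one .
\]
Multiply by $(1-\gamma)^2\gamma^{t-1}$ and sum over $t\ge1$. Under these weights, $1$, $t$ and $t^2$ sum to $1/N$, $1$ and $(1+\gamma)N$. Therefore
\[
(1-\gamma)\Vert V_\gamma^\star-V_\gamma^\pi\Vert_\infty\le\frac{4H}{N}+\frac{36H}{m}+\frac{34HN}{m^2}.
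\]
This is at most $\varepsilon$ for $m=\lceil75\sqrt{HN/\varepsilon}\,\rceil$.

\emph{Lower bound.} An algorithm that makes $n$ evaluations and then follows its output policy is an agent for the schedule $n_t=n$. Apply Theorem \ref{thm:lower} with $\alpha=1$ and $\tau=\lfloor N\rfloor$. Then $\gamma^\tau\ge1/4$ and $\Lambda_\tau\ge HN/(2n^2)$. By \eqref{eq:lower} and \eqref{eq:tel}, at the initial state,
\[
(1-\gamma)(V_\gamma^\star-V_\gamma^\pi)\ \ge\ \frac1{680}\min\Big\{1,\frac{HN}{2n^2}\Big\}-\frac{\varepsilon}{4}.
\]
If the left side is at most $\varepsilon$, the minimum is at most $850\varepsilon<1$. This forces $n\ge\sqrt{HN/(1700\varepsilon)}$.
\end{proof}

\end{document}
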